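# When Wide Transmissions Beat Tall Ones: Bandwidth Thresholds for URLLC Traffic in 5G Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station can *stretch* an Ultra Reliable Low Latency Communications (URLLC) transmission by using less bandwidth for a proportionally longer time. Anand and de Veciana studied this choice in a multi-class loss model with one-shot transmissions. By their theorem, stretching a class of load below one by an integer factor does not increase blocking, provided the system bandwidth exceeds an unspecified threshold. In the same model we prove the following. 1) If one class is stretched by an integer factor, that class needs no threshold, whatever the loads. 2) For arbitrary loads and real stretch factors, every class gains by an explicit factor above an explicit threshold. 3) When all loads grow in proportion, the threshold for an unstretched class is $\mu+\beta\sigma+O(1)$, where $\mu$ and $\sigma^2$ are the mean and variance of the offered bandwidth. Below this threshold, down to any fixed fraction of $\mu$, the class is strictly worse off. The coefficient $\beta$ is explicit, and its supremum is $0.8399\ldots$

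## I. Introduction

URLLC services in 5G networks must deliver short packets within about a millisecond and almost without loss. In an OFDMA system each packet occupies a rectangle of the time-frequency plane. The codeword fixes the area of the rectangle, and the scheduler chooses its shape. A 'tall' rectangle holds much bandwidth briefly, while a 'wide' one holds little bandwidth for longer.

The main result on this choice is due to Anand and de Veciana [1, Theorem 1]. Divide the bandwidth of class $i$ by an integer $q$ and multiply its transmission time by $q$. If the load of class $i$ satisfies $\rho_i<1$, then for each class $c$ there is a $\tilde W_c$ such that the blocking probability of class $c$ does not increase when the system bandwidth $W$ exceeds $\tilde W_c$.

No value of $\tilde W_c$ is given, so the theorem cannot be applied to any particular system. It also leaves open whether a threshold is needed, and for which classes. This paper addresses these questions.

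### A. Related Work

The theorem of [1] is the closest earlier result, and we know of no later strengthening. It is restated with the same hypotheses in work on network slicing [2], [3]. Its authors attribute the gain to a reduction in variance. They also remark that the condition $\rho_i<1$ can be circumvented by subdividing a class. Our advance therefore lies in the thresholds rather than in removing that condition. Our proofs do not use their argument.

The model is the multirate Erlang loss system, or stochastic knapsack [4], [5]. With a single class, our Theorem 1 reduces to the classical economy of scale of Erlang's formula; see Smith and Whitt [6]. Ross and Yao [7] study monotonicity in the multi-class system, mainly with respect to arrival rates.

Asymptotic formulas for blocking in large systems with integer bandwidths are given by Reiman [8], Gazdzicki, Lambadaris and Mazumdar [9], and Mitra and Morrison [10]. The exponential change of measure that we use comes from this literature. So does the leading term of the Gaussian approximation (13), from which the location of our threshold can be read off. To compare two systems at every bandwidth above that location, we prove error bounds that are uniform in the parameters and need no arithmetic condition on the bandwidths.

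### B. Our Contributions

All results concern one-shot transmissions with Poisson arrivals and immediate scheduling.

1. *No threshold for the stretched class.* If one class is stretched by an integer factor, its blocking probability strictly decreases, at all loads and at every bandwidth that fits one stretched packet. This fails for each non-integer factor (Theorem 1).
2. *An explicit threshold for every class.* We allow arbitrary loads and stretch any set of classes by real factors. We give a threshold and a lower bound on the gain above it (Theorem 2).
3. *The sharp threshold.* For bounded stretch factors, and when an explicit granularity parameter is small, we locate the threshold with a uniform error bound (Theorem 3). When loads grow in proportion, this determines the threshold of an unstretched class within an additive constant. In that regime a margin of $0.84$ standard deviations suffices for every class (Theorem 4).

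### C. Organization

Section II describes the model and treats the stretched class. Section III develops the thresholds, and Section IV concludes. Proofs are in the appendices.

## II. Performance Analysis: One-Shot Transmission

### A. System Model

We use the model of [1]. A base station with bandwidth $W$ serves $C$ classes. Class $k$ packets arrive as a Poisson process of rate $\lambda_k>0$, independently of the other classes. Each needs bandwidth $h_k>0$ for time $s_k>0$. The load of the class is $\rho_k=\lambda_ks_k$.

**Assumption 1 (Immediate scheduling).** An arriving packet starts transmission at once if it fits in the unused bandwidth, and is lost otherwise. Transmissions are never interrupted.

Fix real *stretch factors* $q_1,\dots,q_C\ge1$, not all equal to one. The *stretched system* has
$$h_k'=h_k/q_k,\qquad s_k'=q_ks_k,\qquad \rho_k'=q_k\rho_k .$$
A deadline $d$ restricts the factors to $q_ks_k\le d$, but plays no other role. Primes always refer to the stretched system, and derivatives are written with dots. We put $H=\max_kh_k$.

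### B. Infinite System Bandwidth

When $W=\infty$, the numbers $N_k$ of active transmissions are independent Poisson variables with means $\rho_k$. The offered bandwidth $X=\sum_kh_kN_k$ has mean and variance
$$\mu=\sum_k\rho_kh_k,\qquad \sigma^2=\sum_k\rho_kh_k^2 .$$
Stretching preserves $\mu$ and lowers the variance to $\sigma'^2=\sum_k\rho_kh_k^2/q_k$. We write
$$D=\sigma^2-\sigma'^2>0,\qquad r=\sigma/\sigma'>1 .$$

### C. Effect of Finite System Bandwidth

For finite $W$, the stationary law is that of $(N_k)$ conditioned on $X\le W$ [4], [5]. Let $F(x)=\mathbb P(X\le x)$ and $g_c(x)=F(x)-F(x-h_c)$. Since Poisson arrivals see time averages, class $c$ has blocking probability
$$p_c=g_c(W)/F(W). \tag{1}$$
Our first result is proved in Appendix A.

**Theorem 1.** *Let $q_i=q\ge2$ be an integer and let $q_k=1$ for $k\ne i$. Under Assumption 1, for all loads and every $W\ge h_i/q$,*
$$p_i'<p_i .$$
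*For each non-integer $q>1$, there is a single-class system in which $p_i'>p_i$.*

*Remarks:* If $W<h_i/q$, both probabilities equal one. The proof uses nothing about the distribution of the bandwidth offered by the other classes.

The design rule of [1] is to choose $s_i=d$ among the durations $d,d/2,d/3,\dots$ Theorem 1 shows that this choice is optimal for class $i$ at every bandwidth and load, whatever shapes the other classes use.

## III. Bandwidth Thresholds for All Classes

### A. An Explicit Threshold

For real $\theta$ define
$$\Lambda(\theta)=\sum_k\rho_k(e^{\theta h_k}-1),\qquad w(\theta)=\sum_k\rho_kh_ke^{\theta h_k},\qquad v(\theta)=\sum_k\rho_kh_k^2e^{\theta h_k},$$
and define $\Lambda',w',v'$ in the same way for the stretched system. The function $w$ is increasing, with $w(0)=\mu$. Let
$$\Delta(\theta)=\Lambda(\theta)-\Lambda'(\theta),\qquad \epsilon_c(\theta)=\frac{H}{h_c'\sqrt{\rho_c'e^{\theta h_c'}}}.$$
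The power series of $\Delta$ has nonnegative coefficients and begins with $D\theta^2/2$. Consider the following conditions on $\theta>0$:
$$\epsilon_c(\theta)\le\tfrac1{10},\qquad \theta^2v'(\theta)\ge4,\qquad \Delta(\theta)\ge2\theta h_c'+22\,\epsilon_c(\theta). \tag{2}$$
Each holds for large $\theta$, and each remains true when $\theta$ increases. For the last condition, divide by $\theta$ to see this. Let $\theta_c$ be the least $\theta$ satisfying (2). The next result is proved in Appendix C.

**Theorem 2.** *Under Assumption 1, take any loads, any real stretch factors and any class $c$, and set $\tilde W_c=w(\theta_c)$. If $W\ge\tilde W_c$ and $\theta$ solves $w(\theta)=W$, then*
$$p_c'\le \frac{e^{-\Delta(\theta)/10}}{q_c}\,p_c<p_c .$$

*Remarks:* This contains [1, Theorem 1]. Since $\Delta(\theta)\ge D\theta^2/2$, we have the closed-form bound
$$\theta_c\le\max\Big\{\frac{2}{h_c'}\log\big(10\epsilon_c(0)\big),\ \frac2{\sigma'},\ \frac{8h_c'}{D},\ \frac{3}{\sqrt D}\Big\}.$$
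For fixed loads and $W\to\infty$, the exponent $\Delta(\theta)$ has order $W^{h_*/H}$, where $h_*=\max\{h_k:q_k>1\}$. The ratio $p_c'/p_c$ therefore decays faster than any power of $W$.

The term $2\theta h_c'$ in (2) accounts for fragmentation: narrow packets can leave gaps that are too small for class $c$. The following example, proved in Appendix D, shows that such a term is necessary.

**Proposition 1.** *Let $C=2$, $h_1=h_2=1$, $(q_1,q_2)=(1,2)$ and $(\rho_1,\rho_2)=(n,\rho)$, with $\rho\ge1$ fixed. Fix $\theta>0$ with $\Delta(\theta)\le\theta/5$, and let $W=\lceil ne^\theta\rceil$. Then $p_1'>p_1$ for all large $n$.*

Taking $\Delta(\theta)=\theta/5$ shows that $2\theta h_c'$ cannot be replaced by $\theta h_c'/6$ in (2). Also, $W/\mu\to e^\theta>1$ in this example. Hence no threshold of the form $\mu+\text{const}\cdot\sigma$ is valid for all loads.

### B. The Sharp Square-Root Threshold

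Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi=\phi/\Phi$. Define $\beta_r$ and $\beta^*$ as the positive roots of
$$r\,\psi(r\beta_r)=\psi(\beta_r),\qquad \beta^*\big(\beta^*+\psi(\beta^*)\big)=1 .$$
Appendix E shows that both roots are unique and that
$$\beta^*/r<\beta_r<\beta^* . \tag{3}$$
The number $\beta^*=0.83992\ldots$ is also Shepp's constant from optimal stopping [11]. Define the *granularity* of class $c$ by
$$\xi_c=\epsilon_c(0)\,\sigma^2/D .$$

**Theorem 3.** *For each $Q>1$ there is a constant $K$, depending only on $Q$, with the following property. Under Assumption 1, if $\max_kq_k\le Q$ and $\xi_c\le1/K$, then*

1. *$p_c'<p_c/q_c$ for all $W\ge\mu+(\beta_r+K\xi_c)\sigma$;*
2. *$p_c'>p_c/q_c$ for $\mu\le W\le\mu+(\beta_r-K\xi_c)\sigma$.*

*Remarks:* The proof is in Appendix E. The constant does not depend on the number of classes, their loads or their bandwidths. For an unstretched class, $q_c=1$, so the theorem locates the point where harm turns into benefit.

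Suppose the bandwidths and factors are fixed, only class $i$ is stretched, $\rho_i\le n$, and the other loads have order $n$. For $c\ne i$, the granularity then has order $\sqrt n/\rho_i$. Thus the square-root threshold applies once $\rho_i\gg\sqrt n$, while Proposition 1 shows that it can fail for bounded $\rho_i$.

### C. Load Scaling

When the loads grow in proportion, the comparison extends into overload. The following result is proved in Appendix F.

**Theorem 4.** *Under Assumption 1, fix the bandwidths, the stretch factors and $\eta\in(0,1)$. Let $\rho_k=n\bar\rho_k$ with $\bar\rho_k>0$ fixed. There is a constant $K_1$ such that, for all large $n$:*

1. *every class has $p_c'<p_c$ for all $W\ge\mu+\beta_r\sigma+K_1$, and in particular for all $W\ge\mu+\beta^*\sigma$;*
2. *every class with $q_c=1$ has $p_c'>p_c$ for $\eta\mu\le W\le\mu+\beta_r\sigma-K_1$.*

*Remarks:* By (3), $\beta_r\to\beta^*$ as $r\downarrow1$. This happens, for example, when the stretched class carries a small share of the variance. So $\beta^*$ cannot be replaced by a smaller universal constant in part 1. For comparison, the square-root staffing rule of [1] uses a margin of about $4.75$ standard deviations for a loss target of $10^{-6}$.

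## IV. Conclusions

In the one-shot loss model, a class always gains from stretching its own transmissions by an integer factor. The other classes gain above an explicit threshold. When loads grow in proportion, that threshold lies less than $0.84$ standard deviations above the mean demand, and unstretched classes lose just below it.

The numerical constants in Theorem 2 are not optimized, and its threshold is conservative for small cells. We have not treated re-transmissions.

## Appendices

### A. Proof of Theorem 1

Write $\rho=\rho_i$. Let $\pi,\Pi$ be the mass and distribution functions of Poisson$(\rho)$, and let $b,B$ be those of Poisson$(q\rho)$. For integers $m$, put
$$a(m)=\pi(\lfloor m/q\rfloor),\qquad A(m)=\Pi(\lfloor m/q\rfloor).$$
The functions $a,A,b,B$ vanish for $m<0$. Let $Y=\sum_{k\ne i}h_kN_k$ and $M=\lfloor q(W-Y)/h_i\rfloor$. Conditioning on $Y$ in (1) gives
$$p_i=\frac{\mathbb E\,a(M)}{\mathbb E\,A(M)},\qquad p_i'=\frac{\mathbb E\,b(M)}{\mathbb E\,B(M)} . \tag{4}$$
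For $m\ge0$, set $u(m)=b(m)/a(m)$ and $U(m)=B(m)/A(m)$.

**Lemma 1.** *The ratio $a/A$ is non-increasing on $m\ge0$. Moreover, $u(x)\le U(y)$ for all integers $0\le x\le y$, with strict inequality if $x=y\ge1$.*

*Proof.* *Step 1: the case $x=y$.* With $l=\lfloor m/q\rfloor$,
$$\frac{B(m)}{b(m)}=\sum_{j=0}^m\prod_{t=0}^{j-1}\frac{m-t}{q\rho},\qquad \frac{A(m)}{a(m)}=\sum_{j=0}^l\prod_{t=0}^{j-1}\frac{l-t}{\rho}.$$
The second sum is non-decreasing in $m$. Since $(m-t)/q\ge l-t$, the first sum dominates it term by term. The first sum also has more terms when $m\ge1$. Hence $u(m)\le U(m)$, strictly for $m\ge1$.

*Step 2: the shape of $u$.* The ratio $u(m+1)/u(m)$ equals $1$ if $q$ divides $m+1$, and equals $q\rho/(m+1)$ otherwise. So $u$ is non-decreasing up to $m^*=\lfloor q\rho\rfloor$ and non-increasing afterwards. Together with Step 1, this proves the lemma for $y\le m^*$.

It remains to show that $U(y)\ge u^*:=u(m^*)$ for $y>m^*$. We have $a(m^*)=\pi(\lfloor\rho\rfloor)=\max\pi$. Also, $b$ is the convolution of $\pi$ with a probability law, so $\max b\le\max\pi$. Therefore $u^*\le1$.

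*Step 3: the case $y>m^*$.* Let $l_0=\lfloor\rho\rfloor+1$. If $y<ql_0$, then $A(y)=A(m^*)$, so $U(y)\ge U(m^*)\ge u^*$. For $y\ge ql_0$, it suffices to prove that
$$R(l):=B(ql)-u^*\Pi(l)\ge0\qquad\text{for all } l\ge l_0 .$$
Step 1 gives $B(m^*)\ge u^*\Pi(l_0-1)$. Since $m^*+1\le ql_0$,
$$b(m^*+1)=b(m^*)\frac{q\rho}{m^*+1}\ge u^*\pi(l_0-1)\frac{\rho}{l_0}=u^*\pi(l_0).$$
Adding these inequalities gives $R(l_0)\ge0$. We also have $R(\infty)=1-u^*\ge0$.

Now let $l\ge l_0+1$, so that $\rho\le l-1$. Then
$$R(l)-R(l-1)=\pi(l)\big(\gamma(l)-u^*\big),\qquad \gamma(l)=\frac1{\pi(l)}\sum_{m=ql-q+1}^{ql}b(m).$$
For each $m$ in this sum, the two largest of $m+1,\dots,m+q$ are at least $ql$, and the others are at least $q(l-1)$. Hence
$$\frac{b(m+q)}{b(m)}\le\frac{\rho^q}{(l-1)^{q-2}\,l^2}\le\frac{\rho(l-1)}{l^2}\le\frac{\rho}{l+1}=\frac{\pi(l+1)}{\pi(l)} .$$
So $\gamma$ is non-increasing for $l\ge l_0+1$. Once an increment of $R$ is negative, all later increments are negative. Thus $R(l)\ge\min\{R(l_0),R(\infty)\}\ge0$. ∎

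We now symmetrize, as in the usual proof of Chebyshev's association inequality. Let $\tilde M$ be an independent copy of $M$, and put
$$\Gamma(x,y)=a(x)B(y)+a(y)B(x)-b(x)A(y)-b(y)A(x).$$
By (4), $p_i-p_i'$ has the sign of $\mathbb E\,\Gamma(M,\tilde M)$. The function $\Gamma$ is symmetric and vanishes if either argument is negative.

For $0\le x\le y$, Lemma 1 gives $a(x)A(y)\ge a(y)A(x)$ and $U(y)\ge u(x)$. Therefore
$$\begin{aligned}\Gamma(x,y)&=a(x)A(y)\,[U(y)-u(x)]+a(y)A(x)\,[U(x)-u(y)]\\&\ge a(y)A(x)\,[U(y)-u(y)+U(x)-u(x)]\ \ge\ 0 .\end{aligned}$$
The last inequality is strict if $y\ge1$. When $W\ge h_i/q$, we have $\mathbb P(M\ge1)\ge\mathbb P(Y=0)>0$. Hence $p_i'<p_i$.

For non-integer $q>1$, take a single class with $W=h_i$ and let $\rho\to\infty$. Then $1-p_i\sim1/\rho$, whereas $1-p_i'\sim\lfloor q\rfloor/(q\rho)$. So $p_i'>p_i$ for large $\rho$. ∎

### B. A Uniform Local Approximation

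Let $d_K$ denote the supremum distance between distribution functions. We use two published bounds.

First, a Poisson$(\lambda)$ sum of i.i.d. copies of $Z$ is within $d_K$-distance $0.3051\,\lambda\mathbb E|Z|^3/(\lambda\mathbb EZ^2)^{3/2}$ of the normal law with the same mean and variance [12, Sec. 3]. Constant summands are covered by passing to a limit. For any loads and any bandwidths at most $H$, this gives
$$\sup_x\big|F(x)-\Phi\big((x-\mu)/\sigma\big)\big|\le \frac{H}{3\sigma}. \tag{5}$$

Second, every Poisson$(\lambda)$ point probability is at most $(2e\lambda)^{-1/2}$ [13, Prop. A.2.7].

**Lemma 2.** *For any positive loads, any bandwidths at most $H$, and every real $x$,*
$$\Big|\frac{\sqrt{2\pi}\,\sigma}{h_c}\,g_c(x)-e^{-(x-\mu)^2/(2\sigma^2)}\Big|\le\frac{3.6\,H}{h_c\sqrt{\rho_c}} .$$

*Proof.* If $f\ge0$ is bounded and unimodal, its superlevel sets are intervals. Integrating over levels gives
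$$|\mathbb Ef(Z_1)-\mathbb Ef(Z_2)|\le2\|f\|_\infty\,d_K(Z_1,Z_2). \tag{6}$$

Put $\sigma_c=h_c\sqrt{\rho_c}$. Split class $c$ into two independent halves, so that $X=h_cN+T$ with $N\sim$ Poisson$(\rho_c/2)$ independent of $T$. The variance of $T$ is at least $\sigma^2/2$.

Let $V$ be an independent uniform variable on $[0,1)$, and put $S=h_c(N+V)$. Its density $f_S(t)=\mathbb P(N=\lfloor t/h_c\rfloor)/h_c$ is unimodal and at most $1/(\sqrt e\,\sigma_c)$. Moreover,
$$g_c(x)/h_c=\mathbb Ef_S(x-T).$$

Let $G_T$ and $G_N$ be independent normal variables with the means and variances of $T$ and $h_cN$, respectively. By (5) and (6),
$$|\mathbb Ef_S(x-T)-\mathbb Ef_S(x-G_T)|\le\frac{2}{\sqrt e\,\sigma_c}\cdot\frac{\sqrt2H}{3\sigma}\le\frac{0.572H}{\sigma\sigma_c}.$$

The density $f_T$ of $G_T$ is unimodal and at most $1/(\sqrt\pi\sigma)$, and $\mathbb Ef_S(x-G_T)=\mathbb Ef_T(x-S)$. The density of $G_N$ is at most $1/(\sqrt\pi\sigma_c)$. Applying (5) to $h_cN$ and averaging over $V$ gives
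$$d_K(S,G_N)\le\Big(\frac{\sqrt2}3+\frac1{2\sqrt\pi}\Big)\frac{h_c}{\sigma_c}.$$
A second use of (6) now yields
$$|\mathbb Ef_T(x-S)-\mathbb Ef_T(x-G_N)|\le\frac{0.851H}{\sigma\sigma_c}.$$
Finally, $\mathbb Ef_T(x-G_N)$ is the normal density with mean $\mu$ and variance $\sigma^2$, evaluated at $x$. The lemma follows because $\sqrt{2\pi}\,(0.572+0.851)<3.6$. ∎

### C. Proof of Theorem 2

Let $W=w(\theta)$ with $\theta\ge\theta_c$, so that (2) holds. We omit the argument $\theta$ and write $\epsilon=\epsilon_c(\theta)$. Note that
$$v\ge v'\ge H^2/\epsilon^2 . \tag{7}$$

*Step 1: change of measure.* Under $\mathbb P_\theta$, let the $N_k$ be independent Poisson variables with means $\rho_ke^{\theta h_k}$. Then $X$ has mean $W$ and variance $v$, and for any set $I$,
$$\mathbb P(X\in I)=e^{\Lambda}\,\mathbb E_\theta\big[e^{-\theta X};X\in I\big]. \tag{8}$$
Apply Lemma 2 under $\mathbb P_\theta$ at $x=W$. Its error term is at most $3.6\epsilon$, because $\rho_ch_c^2e^{\theta h_c}\ge\rho_c'h_c'^2e^{\theta h_c'}$. This gives
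$$g_c(W)\ge e^{\Lambda-\theta W}\frac{h_c}{\sqrt{2\pi v}}\,(1-3.6\epsilon).$$
Use the same $\theta$ in the stretched system, and bound the Gaussian factor in Lemma 2 by one:
$$g_c'(W)\le e^{\Lambda'-\theta W+\theta h_c'}\frac{h_c'}{\sqrt{2\pi v'}}\,(1+3.6\epsilon).$$
By convexity, $\log\frac{1+3.6\epsilon}{1-3.6\epsilon}\le7.6\epsilon$ for $0\le\epsilon\le1/10$. Hence
$$\log\frac{q_cp_c'}{p_c}\le-\Delta+\theta h_c'+7.6\epsilon+\frac12\log\frac v{v'}+\log\frac{F(W)}{F'(W)} . \tag{9}$$

*Step 2: the variance ratio.* For $x\ge0$,
$$1+(x-1)e^x\ge\frac{x^2e^x}{2+x}. \tag{10}$$
Indeed, (10) is equivalent to $2+x+(x-2)e^x\ge0$, and this function vanishes at zero and is non-decreasing.

Write $x=\theta h_kt$ in the integrals below. Differentiating $(e^{\theta h_kt}-1)/t$ and $te^{\theta h_kt}$ in $t$ gives
$$\Delta=\sum_k\rho_k\int_{1/q_k}^1\frac{1+(x-1)e^x}{t^2}\,dt,\qquad v-v'=\sum_k\rho_kh_k^2\int_{1/q_k}^1(1+x)e^x\,dt .$$
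By (10), $\theta^2(v-v')\le(1+\theta H)(2+\theta H)\Delta$. Using (2) and (7),
$$\frac12\log\frac v{v'}\le\frac{v-v'}{2v'}\le\Big(\frac1{\theta\sqrt{v'}}+\frac H{\sqrt{v'}}\Big)^2\Delta\le0.36\,\Delta . \tag{11}$$

*Step 3: the normalizing constants.* We claim that
$$\log\big(F(W)/F'(W)\big)\le2.5\epsilon . \tag{12}$$

Suppose first that $\theta H\le1$. Then $v'\le e\sigma'^2$, so (7) gives $H/\sigma\le H/\sigma'\le\sqrt e\,\epsilon$. The error in (5) is therefore at most $0.55\epsilon$ in each system. Since $W\ge\mu$ and $\sigma'<\sigma$,
$$F(W)\le F'(W)+1.1\epsilon,\qquad F'(W)\ge\tfrac12-0.55\epsilon\ge0.445 .$$
This proves (12) in this case.

Suppose next that $\theta H>1$. By (10) and (7),
$$\theta W-\Lambda=\sum_k\rho_k\big[1+(\theta h_k-1)e^{\theta h_k}\big]\ge\frac{\theta^2v}{2+\theta H}\ge\frac{v}{3H^2}\ge\frac1{3\epsilon^2}.$$
Chernoff's bound and $\Lambda'\le\Lambda$ give $1-F'(W)\le e^{-1/(3\epsilon^2)}\le3\epsilon^2\le0.3\epsilon$. This again implies (12).

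Substituting (11) and (12) into (9), and using the last condition in (2), we obtain
$$\log\frac{q_cp_c'}{p_c}\le-0.64\Delta+\theta h_c'+11\epsilon\le-0.14\Delta\le-\Delta/10 .\qquad∎$$

### D. Proof of Proposition 1

Put $y=e^{\theta/2}$, so that $\Delta(\theta)=\rho(y-1)^2$. Since $W$ is an integer,
$$g_1(W)=\mathbb P(N_1+N_2=W),\qquad g_1'(W)=\mathbb P\big(N_1+\lceil N_2'/2\rceil=W\big),$$
where $N_2'\sim$ Poisson$(2\rho)$.

The ratio $\mathbb P(N_1=W-j)/\mathbb P(N_1=W)$ is at most $(W/n)^j$ and tends to $y^{2j}$. Both $F(W)$ and $F'(W)$ tend to one. By dominated convergence,
$$\frac{p_1'}{p_1}\to\frac{\mathbb E\,y^{2\lceil N_2'/2\rceil}}{\mathbb E\,y^{2N_2}}=\frac{e^{-2\rho}\big(\cosh2\rho y+y\sinh2\rho y\big)}{e^{\rho(y^2-1)}}=e^{-\Delta(\theta)}\big(1+\alpha(y-1)\big),$$
where $\alpha=(1-e^{-4\rho y})/2\in(0.49,0.5)$. By concavity, $1+\alpha(y-1)\ge y^\alpha>e^{\theta/5}$. So the limit exceeds one. ∎

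### E. Proof of Theorem 3

*Step 1: the roots.* Let $m(x)=x+\psi(x)$, which is minus the derivative of $\log\psi$. It is the mean of the density proportional to $e^{xt-t^2/2}$ on $t>0$. Hence $m$ is positive and increasing, with $m(0)=\sqrt{2/\pi}$.

Define $L(\beta)=\log\big(r\psi(r\beta)/\psi(\beta)\big)$. Then $L(0)=\log r>0$. For $\beta\ge0$,
$$-\dot L(\beta)=r\,m(r\beta)-m(\beta)\ge(r-1)\,m(0)\ge\frac{D}{3\sigma^2},$$
because $D/\sigma^2=1-r^{-2}\le2(r-1)$. So $L$ has a unique positive zero $\beta_r$.

On $x>0$, the function $\log(x\psi(x))$ has the strictly decreasing derivative $1/x-m(x)$. This derivative has a unique zero, which is $\beta^*$. Since $x\psi(x)$ takes the same value at $\beta_r$ and $r\beta_r$, we have $\beta_r<\beta^*<r\beta_r$. This is (3).

*Step 2: large bandwidths.* Write $\epsilon=\epsilon_c(0)$, and note that $H/\sigma'\le\epsilon\le\xi_c$ and $r\le\sqrt Q$. Take $K\ge13$ and $\theta=2/\sigma'$. The first two conditions of (2) hold. The third holds because
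$$\Delta(\theta)\ge\frac{2D}{\sigma'^2}\ge\frac{2\epsilon}{\xi_c}\ge26\epsilon\ge2\theta h_c'+22\epsilon_c(\theta).$$
Therefore
$$\tilde W_c\le w(\theta)\le\mu+\theta\sigma^2e^{\theta H}\le\mu+2.4\sqrt Q\,\sigma .$$
Theorem 2 gives part 1 for $W\ge\mu+2.4\sqrt Q\,\sigma$.

*Step 3: the critical window.* Let $W=\mu+\beta\sigma$ with $|\beta|\le M$, for a constant $M$. By (1), (5) and Lemma 2, for small enough $\epsilon$,
$$p_c=\frac{h_c}{\sigma}\,\psi(\beta)\,\big(1+O(\epsilon)\big),\qquad p_c'=\frac{h_c'}{\sigma'}\,\psi(r\beta)\,\big(1+O(\epsilon)\big). \tag{13}$$
The implied constants, and the required smallness of $\epsilon$, depend only on $M$ and $Q$. Hence
$$\big|\log(q_cp_c'/p_c)-L(\beta)\big|\le K_0\,\epsilon,\qquad K_0=K_0(M,Q). \tag{14}$$

Take $M=2.4\sqrt Q$. If $\beta\ge0$ and $|\beta-\beta_r|\ge K\xi_c$, Step 1 gives
$$|L(\beta)|\ge K\xi_c\,\frac{D}{3\sigma^2}=\frac{K\epsilon}3 .$$
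Choose $K>\max\{13,3K_0\}$, large enough that $\epsilon\le1/K$ implies (14). Then $\log(q_cp_c'/p_c)$ has the sign of $L(\beta)$, which is the sign of $\beta_r-\beta$. This proves part 2 and the rest of part 1. ∎

### F. Proof of Theorem 4

Here $r$ is fixed, $\sigma$ has order $\sqrt n$, and $\xi_c=O(n^{-1/2})$. Thus $K\xi_c\sigma=O(1)$. Theorem 3 and (3) give part 1, and also part 2 for $W\ge\mu$.

Now let $q_c=1$. For $\beta\le0$ we have $L(\beta)\ge\log r$, because $\psi$ is decreasing. So for any fixed $M$ and large $n$, (14) gives part 2 on $\mu-M\sigma\le W\le\mu$. It remains to treat $\eta\mu\le W\le\mu-M\sigma$ for one constant $M\ge1$.

Below, $a$ denotes positive constants that may change from line to line. Neither these nor the implied constants depend on $n$, $W$ or $M$.

Define $\tau>0$ by $w(-\tau)=W$. Then
$$\frac M\sigma\le\frac{\mu-W}{\sigma^2}\le\tau\le\frac{\log(1/\eta)}{\min_kh_k}.$$
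Under $\mathbb P_{-\tau}$, all loads therefore have order $n$, and $X$ has mean $W$. Put $\chi(x)=e^{-\tau(W-x)}\mathbf 1\{x\le W\}$. By (1) and (8),
$$1-p_c=\frac{F(W-h_c)}{F(W)}=e^{-\tau h_c}\,\frac{\mathbb E_{-\tau}\,\chi(X+h_c)}{\mathbb E_{-\tau}\,\chi(X)} . \tag{15}$$

Consider the disjoint intervals $(W-(j+1)h_c,\,W-jh_c]$ for integers $0\le j\le1/(\tau h_c)$. Since $jh_c\le\sigma$, Lemma 2 shows that each has $\mathbb P_{-\tau}$-probability at least $a/\sqrt n$ for large $n$. On each of them, $\chi\ge e^{-1-\tau h_c}$. Hence
$$\mathbb E_{-\tau}\,\chi(X)\ge\frac{a}{\tau\sqrt n}.$$

By Fourier inversion, consecutive Poisson$(\lambda)$ point probabilities differ by at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}|t|\,e^{-\lambda(1-\cos t)}\,dt=O(1/\lambda).$$
For every real $y$, we also have $\sum_{j}\chi(y+jh_c)\le(1-e^{-\tau h_c})^{-1}=O(1/\tau)$. Conditioning on the classes other than $c$ therefore gives
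$$\big|\mathbb E_{-\tau}\,\chi(X+h_c)-\mathbb E_{-\tau}\,\chi(X)\big|=O\big(1/(\tau n)\big).$$
Substituting both estimates in (15) yields
$$\log(1-p_c)=-\tau h_c+O(n^{-1/2}).$$
The same argument applies to the stretched system, in which $h_c'=h_c$. It gives $\log(1-p_c')=-\tau'h_c+O(n^{-1/2})$, where $w'(-\tau')=W$.

Finally, since $\tau$ is bounded and some $q_k>1$,
$$w'(-\tau)-w'(-\tau')=\sum_k\rho_kh_k\big(e^{-\tau h_k/q_k}-e^{-\tau h_k}\big)\ge a\,n\tau .$$
On the negative axis, $w'$ is increasing with slope at most $\sigma'^2=O(n)$. So $\tau'-\tau\ge a\tau\ge aM/\sqrt n$. It follows that
$$\log(1-p_c)-\log(1-p_c')\ge\frac{aM-O(1)}{\sqrt n},$$
which is positive when $M$ is a large enough constant. ∎
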